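# Sharp limits on the conservatism and efficiency of simple estimators of local false discovery rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank doubling estimates the local false discovery rate (LFDR) of a hypothesis by the estimated tail-area false discovery rate at twice its rank. This paper determines how far that method can be improved when the p-values follow the IID two-groups model with a uniform null distribution.

First, its conservatism has a phase transition at the null proportion $(e\log 2)/2\approx0.942$. From that value on, it can be asymptotically conservative only if the distribution function of the p-values lies under an explicit power function. Below that value, no such bound holds.

Second, suppose that the LFDR is nondecreasing and that the null proportion is known and exceeds the LFDR at which a rejection breaks even. Call a procedure monotone if smaller p-values never give fewer discoveries. The largest share of the Bayes rule's gain that a monotone procedure can guarantee asymptotically is exactly 1/2, and rank doubling applied to adjusted p-values attains it. For two-sided z-tests with an arbitrary distribution of effects, the largest share is about 0.826. It is attained by multiplying the p-value, rather than its rank, by about 5.76. The exact share is also found for every two-sided t-test. For each larger share below 1, the paper finds the exact factor by which any procedure must, in the worst case, lose discoveries when the evidence strengthens. These lower bounds hold for every number of p-values.

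## 1 Introduction

Adjusted p-values are popular partly because they need no tuning and respond to evidence in the expected direction. Bickel (2011) constructed estimators of the local false discovery rate with the same virtues. They evaluate an estimated tail-area false discovery rate at twice the rank of the p-value in question. He proved them asymptotically conservative under monotonicity and skewness conditions, and he used them to single out the lower half of the discoveries of Benjamini and Hochberg (1995). Bickel and Rahal (2021) later proposed a variant with a smaller rank multiplier. This paper asks whether better assumptions could make such estimators conservative in sparse problems, and whether other estimators with the same virtues could lead to better decisions.

The closest work on the second question has two strands. Bogdan et al. (2011) and Neuvial and Roquain (2012) showed that the Benjamini–Hochberg (BH) procedure, with a suitably varying level, approaches the Bayes classification risk in sparse parametric limits. Soloff et al. (2024) illustrated that no single BH level serves all alternatives. They showed that their support line procedure asymptotically implements the Bayes rule, and Wadekar and Soloff (2026) gave further regret bounds. Mostow et al. (2026) then observed that the support line procedure can lose discoveries when a p-value decreases, and they argued that this is natural for local error rates. The results below prove that every asymptotically Bayes-optimal procedure must behave in that way, and they give the exact tradeoff.

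Throughout, the pairs $(A_i,P_i)$, $i=1,\dots,N$, are IID. The $i$th null hypothesis is true when $A_i=0$, which has probability $\pi_0=1-\pi_1\in(0,1)$. The p-value $P_i$ is uniform given $A_i=0$. Given $A_i=1$, it has distribution function $G$ and density $g$. Its marginal distribution function is
$$F(t)=\pi_0t+\pi_1G(t),$$
with density $f$, inverse $Q$, and empirical counterpart $F_N$. The *local false discovery rate* (LFDR) and the *nonlocal false discovery rate* (NFDR) are
$$\varphi(p)=\pi_0/f(p),\qquad \Phi(t)=\pi_0t/F(t).$$

Section 2 establishes the phase transition in conservatism. Section 3 gives the lower bound for decisions and constructs estimators that attain it. Section 4 applies those results to rank multipliers. Section 5 discusses their scope, and Appendix A contains the remaining proofs.

## 2 Limits on conservatism

Let $P_{(1)}\le\dots\le P_{(N)}$ be the ordered p-values, and let $R_i$ be the rank of $P_i$. For a multiplier $\lambda>1$, define
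$$\widehat\varphi_\lambda(r)=\frac{NP_{(\lceil\lambda r\rceil)}}{\lceil\lambda r\rceil}\wedge1\quad\text{if }\lambda r\le N,\qquad \widehat\varphi_\lambda(r)=1\quad\text{otherwise}.$$
The basic estimator of Bickel (2011) is $\widehat\varphi_2$. In his terminology, $\widehat\varphi_\lambda$ is a *conservative predictor* if
$$\lim_{N\to\infty}\Pr\left(\widehat\varphi_\lambda(R_1)\ge\varphi(P_1)\right)=1.$$

The next theorem constrains every model in which that conclusion holds. It therefore limits any attempt to replace the skewness condition. No shape restriction is placed on $g$.

**Theorem 1.** *Let $1<\lambda<e$ and $\pi_\lambda^*=(e\log\lambda)/\lambda$.*

*(a) Suppose $\pi_0\ge\pi_\lambda^*$, and let $a\in(1,1/\log\lambda]$ solve $\pi_0a=\lambda^{a-1}$. If $\widehat\varphi_\lambda$ is a conservative predictor, then*
$$F(t)\le t^{1/a}\quad\text{and}\quad\Phi(t)\ge\pi_0F(t)^{a-1}\qquad(0<t\le1).$$

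*(b) Suppose $\pi_0<\pi_\lambda^*$. There is a nonincreasing $g$ for which $\widehat\varphi_\lambda$ is a conservative predictor and $F(t)/t^b\to\infty$ as $t\downarrow0$ for every $b>0$.*

*Proof.* The function $a\mapsto\lambda^{a-1}/a$ decreases from 1 to $\pi_\lambda^*$ on $[1,1/\log\lambda]$, so $a$ is well defined.

Since $f\ge\pi_0$, the function $Q$ is Lipschitz, and $\varphi(Q(u))=\pi_0Q'(u)$ almost everywhere. Almost surely, $R_1/N\to F(P_1)$ and the empirical quantile function converges uniformly to $Q$. Conservatism therefore requires
$$\pi_0Q'(u)\le\frac{Q(\lambda u)}{\lambda u}\quad\text{for almost all }u<1/\lambda.\tag{1}$$
Strict inequality almost everywhere is sufficient. Write $\xi(u)=uQ'(u)/Q(u)$, so that
$$\frac{Q(\lambda u)}{Q(u)}=\exp\int_u^{\lambda u}\xi(s)\,\frac{ds}s.\tag{2}$$

(a) Bernoulli's inequality gives $a(1-\lambda\pi_1)=\lambda^a-a(\lambda-1)\ge1$. Also, $Q'\le1/\pi_0$ and $Q(u)\ge(u-\pi_1)/\pi_0$. Hence, almost everywhere on $[1/\lambda,1]$,
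$$\xi(u)\le\frac u{u-\pi_1}\le\frac1{1-\lambda\pi_1}\le a.$$

Let $Z(u)=\int_u^1(\xi(s)-a)^+\,ds/s$. For almost all $u<1/\lambda$, formulas (1) and (2) give
$$\xi(u)\le\frac{\lambda^ae^{Z(u)}}{\pi_0\lambda}=ae^{Z(u)}.$$
Thus $Z(u)\le a\int_u^1(e^{Z(s)}-1)\,ds/s$. On each interval $[u_0,1]$ with $u_0>0$, the function $Z$ is bounded, so $e^Z-1$ is at most a constant multiple of $Z$. Gronwall's inequality yields $Z=0$. Consequently $\xi\le a$ almost everywhere and $Q(u)\ge u^a$, which gives both bounds.

(b) Put $s=\log(1/u)$ and $Q(u)=u\exp\{-\varepsilon(2s+s^2)\}$ for a small $\varepsilon>0$. Then $\xi=1+2\varepsilon(1+s)$ and
$$u^2Q''/Q=\xi(\xi-1)-2\varepsilon\ge0,\qquad Q'(1)=1+2\varepsilon\le1/\pi_0.$$
So $f$ is nonincreasing and at least $\pi_0$, and it defines a model of the required kind.

Since $\lambda^{b-1}\ge\pi_\lambda^*b$ for all $b>0$, formula (2) gives
$$\frac{Q(\lambda u)}{\lambda u}\ge\lambda^{\xi(u)-1-2\varepsilon\log\lambda}\,\frac{Q(u)}u\ge\lambda^{-2\varepsilon\log\lambda}\pi_\lambda^*Q'(u).$$
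Hence (1) is strict for small $\varepsilon$. Finally, $Q$ vanishes at 0 faster than every power of $u$. ∎

The threshold is analogous to the classical $1/e$ criterion for linear delay inequalities (Győri and Ladas, 1991).

For rank doubling, $\pi_2^*\approx0.942$. At $\pi_0=0.99$, the exponent satisfies $a<1.035$. Conservatism then requires every region $[0,t]$ with NFDR at most 1/2 to have probability below $10^{-8}$. No change of assumptions can make rank doubling conservative in a model that sparse with an appreciable rate of worthwhile discoveries. The next section assesses estimators by their decisions instead.

## 3 Limits on efficiency

### 3.1 Additional notation

Fix $q\in(0,\pi_0)$. Let a false discovery cost $1-q$ and a missed discovery cost $q$, so that the Bayes rule rejects when the LFDR is at most $q$.

A *procedure* specifies, for each $N$, a possibly randomized rule for rejecting hypotheses on the basis of the p-values. If it makes $N_+$ discoveries, of which $N_0$ are false, its *gain* is
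$$W_N(G)=E(qN_+-N_0)/N.$$
This is the expected loss saved per hypothesis relative to rejecting nothing. The fixed rejection region $[0,t]$ has gain
$$U(t)=qF(t)-\pi_0t.$$
For nonincreasing $g$, the function $U$ is concave, and the Bayes rule has gain $U^*(G)=\max_tU(t)$.

Let $\mathcal M_0$ be the class of all $G$ with nonincreasing density. For $0<\nu\le\infty$, let $\mathcal M_\nu$ be the class of p-value distributions of a two-sided t-test with $\nu$ degrees of freedom, where the noncentrality parameter has an arbitrary distribution with no atom at zero. The case $\nu=\infty$ is the z-test, or equivalently the $\chi^2_1$ test. Every $\mathcal M_\nu$ is contained in $\mathcal M_0$.

The *efficiency* of a procedure on $\mathcal M_\nu$ is
$$\inf_{G\in\mathcal M_\nu:\,U^*(G)>0}\ \liminf_{N\to\infty}\frac{W_N(G)}{U^*(G)}.$$

A procedure is *monotone* if decreasing p-values never decreases $N_+$ (cf. Gordon and Salzman, 2008). Step-up and step-down procedures with fixed critical values are monotone. So is thresholding any of the estimators of Bickel (2011).

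The pointwise inequality $G_1\le G_2$ means that p-values are stochastically smaller under $G_2$. By quantile coupling, a monotone procedure then has $E_{G_1}N_+\le E_{G_2}N_+$. For any procedure of positive efficiency, define the *reversal factor*
$$\sup\ \limsup_{N\to\infty}\frac{E_{G_1}N_+}{E_{G_2}N_+},$$
where the supremum is over pairs $G_1\le G_2$ in $\mathcal M_\nu$ with $U^*(G_1)>0$.

The sharp constants are defined as follows. For $\nu>0$, put $\gamma=2/\nu$ and
$$L(x)=\frac{1-x^\gamma}\gamma,$$
read as $\log(1/x)$ when $\gamma=0$. Let
$$h_\nu(x)=\begin{cases}x&\text{if }\nu=0;\\(1+\gamma)^{1+1/\gamma}\,xL(x)&\text{if }0<\nu<\infty;\\ e\,x\log(1/x)&\text{if }\nu=\infty.\end{cases}$$
Each $h_\nu$ is concave on $[0,1]$, vanishes at 0, and has maximum 1. For $0<\rho<1$, let $x_\nu(\rho)$ be the smallest solution of $h_\nu(x)=\rho$, and set
$$\kappa_\nu(\rho)=\frac{x_\nu(\rho)}{1-\rho}.\tag{3}$$
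This function increases continuously from 0 to $\infty$. Define $c_\nu$ by $\kappa_\nu(c_\nu)=1$.

### 3.2 A lower bound for all procedures

The bound rests on two models in which the stronger evidence calls for far fewer rejections. Subscripts on $U$ and $F$ indicate the model. The construction is given in Appendix A.

**Lemma 2.** *Let $0<\nu\le\infty$ and $0<\varepsilon<1$. There exist $T\in(0,1)$, $M\in(0,\varepsilon T]$, and $G_1\le G_2$ in $\mathcal M_\nu$ such that, for all $x\in[\varepsilon,1]$,*
$$\left|\frac{U_1(xT)}M-xL(x)\right|\le3\varepsilon,\qquad\left|\frac{U_2(xT)}M-(1-x)\right|\le3\varepsilon.$$
*In each model, the noncentrality parameter follows a mixture of at most three centered normal distributions.*

**Theorem 3.** *Fix $0<q<\pi_0<1$, $\nu\in[0,\infty]$, $\rho\in(0,1)$, and $0<\kappa<\kappa_\nu(\rho)$. There exist $G_1\le G_2$ in $\mathcal M_\nu$, both with positive Bayes gain, such that the following holds for every $N\ge1$ and every procedure, even one that knows $\pi_0$. If $W_N(G_j)\ge\rho U^*(G_j)$ for $j=1,2$, then*
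$$E_{G_1}N_+>\kappa\,E_{G_2}N_+.$$

*Proof.* For a given model and procedure, put
$$\psi(p)=\frac1N\sum_{i=1}^N\Pr(i\text{ is rejected}\mid P_i=p),\qquad\alpha=\int_0^1\psi(p)\,dp.$$
Given $P_i$, the indicator $A_i$ is independent of the decision. Hence $EN_0/N=\pi_0\alpha$. Because $f$ is nonincreasing, $EN_+/N=\int\psi f\le F(\alpha)$. Therefore
$$W_N\le U(\alpha),\qquad q\,EN_+/N=\pi_0\alpha+W_N.\tag{4}$$

Suppose first that $\nu>0$. Choose $x_1<x_\nu(\rho)$ and $x_2\in(1-\rho,1)$ with $x_1/x_2>\kappa$. Choose $x_0\in(0,x_2)$ with $1-x_2<\rho(1-x_0)$, and let $m$ maximize $h_\nu$. For sufficiently small $\varepsilon$, the models of Lemma 2 satisfy
$$0<U_1(x_1T)<\rho U_1(mT),\qquad0<U_2(x_2T)<\rho U_2(x_0T).$$
By concavity, $U_1<\rho U_1^*$ on $[0,x_1T]$ and $U_2<\rho U_2^*$ on $[x_2T,1]$. The assumed gains and (4) thus force $\alpha_1>x_1T$ and $\alpha_2<x_2T$.

For small $\varepsilon$, also $U_2(T/4)>U_2(T/2)$, so $U_2$ decreases beyond $T/2$. On $[0,T/2]$, it lies below the line through its values at $T/2$ and $T$. Hence $U_2^*\le2U_2(T/2)-U_2(T)\le2M\le2\varepsilon T$. Formula (4) now gives
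$$q\,E_{G_1}N_+/N>\pi_0x_1T,\qquad q\,E_{G_2}N_+/N<(\pi_0x_2+2\varepsilon)T.\tag{5}$$
The claim follows for small $\varepsilon$. The choice of $\varepsilon$ depends on neither $N$ nor the procedure.

For $\nu=0$, use a pair from $\mathcal M_{\nu'}\subset\mathcal M_0$ with $\nu'>0$ small. With $\gamma=2/\nu'$, one has $h_{\nu'}(x)\le x(1+\gamma)^{1+1/\gamma}/\gamma$, and the coefficient tends to 1 as $\nu'\downarrow0$. Thus $\kappa_{\nu'}(\rho)>\kappa$ for small $\nu'$. ∎

### 3.3 Estimators attaining the bound

Let $\widehat\pi_0$ be any statistic with values in $[q,1]$. Define
$$\widehat V(t)=qF_N(t)-\widehat\pi_0t,\qquad\widehat T=\max\{t\in[0,1]:\widehat V(t)\ge0\}.$$
Then $\widehat T$ is the BH threshold at level $q/\widehat\pi_0$, and $\widehat n=NF_N(\widehat T)$ is the number of BH discoveries.

The support line procedure of Soloff et al. (2024) maximizes $\widehat V$ over $[0,1]$. For $\rho\in[c_\nu,1)$, define the *restricted rule* to reject every p-value at or below the smallest maximizer of $\widehat V$ over
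$$\left[(1-\rho)\widehat T,\ x_\nu(\rho)\widehat T\right].\tag{6}$$

At $\rho=c_\nu$, the interval is a single point. The restricted rule then rejects exactly when the LFDR estimate
$$\check\varphi_\nu(P_i)=1\wedge\min_{t\ge P_i/(1-c_\nu)}\frac{\widehat\pi_0t}{F_N(t)}\tag{7}$$
is at most $q$. This is the BH-adjusted p-value evaluated at a fixed multiple of $P_i$. The multiple does not depend on $N$, $q$, or $\pi_0$.

Define the *half rule* to reject the $\lfloor\widehat n/2\rfloor$ smallest p-values. It rejects rank $r$ when the adjusted p-value of rank $2r$ is at most $q$. With $\widehat\pi_0=1$, this is the form of rank doubling in the Discussion of Bickel (2011).

The half rule and the rule based on (7) are monotone whenever $\widehat\pi_0$ is nondecreasing in each p-value, and in particular when it is constant.

The following lemma explains the choice of interval (6). It and Theorem 5 are proved in Appendix A.

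**Lemma 4.** *Let $\nu\in[0,\infty]$, $G\in\mathcal M_\nu$, $T\in[0,1]$, and $J(x)=F(xT)-xF(T)$. For every $\rho\in[c_\nu,1)$, some $x\in[1-\rho,x_\nu(\rho)]$ satisfies $J(x)\ge\rho\max_{[0,1]}J$.*

**Theorem 5.** *Let $0<q<\pi_0<1$, $\nu\in[0,\infty]$, and $\rho\in[c_\nu,1)$. For every $G\in\mathcal M_\nu$ and every $N$, the restricted rule satisfies*
$$W_N(G)\ge\rho U^*(G)-\frac7{\sqrt N}-E(\pi_0-\widehat\pi_0)^+-\frac{q\pi_1}{(1-q)\pi_0}E(\widehat\pi_0-\pi_0)^+.\tag{8}$$
*If $\widehat\pi_0=\pi_0$, its reversal factor on $\mathcal M_\nu$ is at most $\kappa_\nu(\rho)$. The half rule satisfies (8) with $\rho=1/2$ for every $G\in\mathcal M_0$.*

The two theorems match.

**Corollary 6.** *Let $\pi_0$ be known, $0<q<\pi_0<1$, and $\nu\in[0,\infty]$.*

*(a) The greatest efficiency of a monotone procedure on $\mathcal M_\nu$ is $c_\nu$. Thresholding (7) with $\widehat\pi_0=\pi_0$ attains it.*

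*(b) For $\rho\in[c_\nu,1)$, the least reversal factor among all procedures of efficiency at least $\rho$ on $\mathcal M_\nu$ is $\kappa_\nu(\rho)$. Every procedure of efficiency 1 has an infinite reversal factor.*

*Proof.* Suppose the efficiency is at least $\rho$. For each $\rho'<\rho$, Theorem 3 applies with $\rho'$ for all large $N$, so the reversal factor is at least $\kappa_\nu(\rho')$. Let $\rho'\uparrow\rho$. A monotone procedure has reversal factor at most 1, which forces $\rho\le c_\nu$. Theorem 5 gives attainment in both parts. ∎

## 4 Application to rank multipliers

Table 1 gives rounded values of the constants defined by (3).

**Table 1.** Sharp constants for known $\pi_0$ and any $q<\pi_0$.

| Class of alternatives | Best monotone efficiency $c_\nu$ | P-value multiplier $1/(1-c_\nu)$ | Least reversal factor at 95% efficiency |
|---|---|---|---|
| All nonincreasing densities | 1/2 | 2 | 19 |
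| t-test, $\nu=1$ | 0.703 | 3.37 | 9.4 |
| t-test, $\nu=2$ | 3/4 | 4 | 7.8 |
| t-test, $\nu=4$ | 0.783 | 4.60 | 6.6 |
| t-test, $\nu=10$ | 0.807 | 5.19 | 5.8 |
| z-test | 0.826 | 5.76 | 5.2 |

By Theorem 5 and Corollary 6, the half rule is an optimal monotone procedure on $\mathcal M_0$, with no skewness condition. The next proposition shows that it asymptotically makes the fewest discoveries among such procedures. It also limits what any other rank multiplier can achieve for t-tests and z-tests.

When $U^*(G)>0$, let $T_G$ be the unique zero of $U$ in $(0,1)$. It exists because $U$ is concave and $U(1)=q-\pi_0<0$. If $\widehat\pi_0=\pi_0$, the Glivenko–Cantelli theorem gives $\widehat T\to T_G$ and $\widehat n/N\to F(T_G)$ almost surely.

**Proposition 7.** *Let $0<q<\pi_0<1$ and $\widehat\pi_0=\pi_0$.*

*(a) Every monotone procedure of efficiency 1/2 on $\mathcal M_0$ satisfies $\liminf_NEN_+/N\ge F(T_G)/2$ for every $G\in\mathcal M_0$ with $U^*(G)>0$. The half rule attains equality.*

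*(b) For every $\nu\in[0,\infty]$ and $\lambda>1$, rejecting the $\lfloor\widehat n/\lambda\rfloor$ smallest p-values has efficiency on $\mathcal M_\nu$ at most*
$$\min\left\{1-\frac1\lambda,\ \frac1{\lambda(1-q)}\right\}\le\frac1{2-q}.$$

For z-tests at $q=0.2$, no rank multiplier has efficiency above $5/9$, whereas estimator (7) has efficiency about 0.826.

## 5 Discussion

Rank doubling cannot be conservative in a sufficiently sparse model with an appreciable rate of worthwhile discoveries. It nevertheless has an exact justification as a decision rule. When $\pi_0$ is known and only monotonicity of the LFDR is assumed, no monotone procedure guarantees a larger share of the Bayes gain. For the t-tests and $\chi_1^2$ tests used by Bickel (2011), multiplying the p-value is equally simple and guarantees substantially more. Any further improvement requires that stronger evidence sometimes produce fewer discoveries, by the factor (3).

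The guarantee of 1/2 uses the fact that a nonnegative concave function has at least half its maximum value at the midpoint of its domain. The same geometry underlies the prior-independent pricing results of Dhangwatnotai et al. (2015). The larger constants come from the additional convexity established in the proof of Lemma 4.

The results have three limitations:

- Theorem 1 shows that underestimation must occur but does not measure its size.
- Efficiency is a worst-case ratio. In the models of Lemma 2, the Bayes gain itself is small.
- Theorem 3 holds for as few as one or two p-values, but the matching guarantees are asymptotic and require $\pi_0$ to be known or consistently estimated. With the usual substitution $\widehat\pi_0=1$, the additional loss in (8) is $q\pi_1^2/\{(1-q)\pi_0\}$.

## Appendix A: Additional proofs

### Properties of t-tests and z-tests

Let $S$ be the two-sided null tail function, and put $z=S^{-1}(p)$.

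For $0<\nu<\infty$, let $y=\nu/(\nu+z^2)$. Its null distribution is Beta$(\nu/2,1/2)$, so
$$p^\gamma=K\,y\,I(y)^\gamma,\qquad I(y)=\int_0^1s^{\nu/2-1}(1-ys)^{-1/2}\,ds,\tag{9}$$
for a constant $K>0$. The function $I$ is increasing and log-convex, being a mixture of such functions. Hence $p^\gamma$ is increasing and convex in $y$. Equivalently, $1-y$ is increasing and convex in $L(p)$. Under the alternative, $1-y$ is a mixture of Beta$(1/2+j,\nu/2)$ variables with $j=0,1,\dots$. Thus $g$ is a power series in $1-y$ with nonnegative coefficients.

For $\nu=\infty$, let $v=z^2/2$. Then $p$ is proportional to $e^{-v}I(v)$, where now $I(v)=\int_0^\infty(v+s)^{-1/2}e^{-s}\,ds$. Therefore
$$\frac{dL(p)}{dv}=1-\frac{I'(v)}{I(v)}\in\left[1,\ 1+\frac1{2v}\right].\tag{10}$$
This derivative is nonincreasing because $I$ is log-convex, so $v$ is increasing and convex in $L(p)$. Under the alternative, $v$ is a mixture of Gamma$(1/2+j)$ variables. Thus $g$ is a power series in $v$ with nonnegative coefficients.

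In both cases, for every $G\in\mathcal M_\nu$,
$$f(p)\text{ is a nondecreasing convex function of }L(p).\tag{11}$$

If the noncentrality parameter is normal with mean 0 and variance $\sigma^2-1$, the statistic is distributed as $\sigma$ times a null statistic. Its p-value has distribution function $H_\sigma(t)=S(S^{-1}(t)/\sigma)$. With $k=(\nu+1)/2$, the density is
$$H_\sigma'=\begin{cases}\sigma^\nu\{1+(\sigma^2-1)y\}^{-k}&\text{if }\nu<\infty;\\ \sigma^{-1}\exp\{(1-\sigma^{-2})v\}&\text{if }\nu=\infty.\end{cases}\tag{12}$$

For $1<\sigma<\tau$, both $H'_\sigma$ and $H_\tau'/H_\sigma'$ are strictly decreasing in $p$. Moreover, $H'_\tau$ is a strictly convex function of $w=H'_\sigma$. For $\nu=\infty$, it is a multiple of a power of $w$ with exponent above 1. For $\nu<\infty$, it is a multiple of $(w^{-1/k}-b)^{-k}$ for some $b>0$, whose derivative $(1-bw^{1/k})^{-k-1}$ is strictly increasing.

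### Proof of Lemma 2

Put $\ell=(\pi_0-q)/(q\pi_1)>0$, so that
$$U(t)=q\pi_1\{G(t)-t-\ell t\}.\tag{13}$$
For $T\in(0,1)$ and $\sigma>1$, define
$$D_\sigma(t)=H_\sigma(t)-t,\qquad J_\sigma(x)=D_\sigma(xT)-xD_\sigma(T),$$
$$j_\sigma=D_\sigma(T)-TD'_\sigma(T),\qquad\eta_\sigma=j_\sigma/D_\sigma(T).$$
Strict concavity gives $j_\sigma>0$ and $0\le J_\sigma(x)\le j_\sigma(1-x)$ on $[0,1]$.

**Step 1: choice of scales.** Fix $C>1$ and let $T\downarrow0$. If $\nu<\infty$, take $\sigma=C^{1/\nu}$ and put $\chi(C)=C^\gamma-1$. If $\nu=\infty$, define $\sigma$ by $1-\sigma^{-2}=(\log C)/v(T)$ and put $\chi(C)=\log C$. In both cases, $H_\sigma'(T)\to C$ and
$$\frac{H'_\sigma(xT)-H'_\sigma(T)}{C\chi(C)\zeta(T)}\longrightarrow L(x)\quad\text{in }L^1(0,1),\tag{14}$$
where $\zeta(T)\to0$ does not depend on $C$.

For $\nu<\infty$, formula (9) shows that $y$ is asymptotic to a constant multiple of $p^\gamma$. A first-order expansion of (12) then gives (14) uniformly in $x$, with $\zeta(T)$ a constant multiple of $T^\gamma$.

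For $\nu=\infty$, take $\zeta(T)=1/v(T)$. By (10), the difference $v(xT)-v(T)$ lies between 0 and $\log(1/x)$ and converges to $\log(1/x)$. For small $T$, the ratio in (14) is bounded by a multiple of $x^{-1/2}\log(1/x)$, so dominated convergence applies.

Now $\int_0^1L=1/(1+\gamma)$ and $\int_0^xL-x\int_0^1L=xL(x)/(1+\gamma)$. Integrating (14) therefore gives
$$\frac{D_\sigma(T)}T\to C-1,\qquad\eta_\sigma\sim\frac{C\chi(C)\zeta(T)}{(1+\gamma)(C-1)},\qquad\frac{J_\sigma(x)}{j_\sigma}\to xL(x),$$
the last uniformly in $x$.

Let $\sigma$ correspond to $C=2+2\ell$, and let $\tau>\sigma$ correspond to a sufficiently large value of $C$. Because $\chi$ is unbounded, a small $T$ can then be fixed so that
$$D_\sigma(T),\,D_\tau(T)>2\ell T,\qquad\eta_\sigma<\varepsilon\eta_\tau,\qquad\eta_\tau<\varepsilon,\qquad\sup_{0<x\le1}\left|\frac{J_\tau(x)}{j_\tau}-xL(x)\right|<\varepsilon.\tag{15}$$

**Step 2: an ordered pair, with an atom at zero.** Since $\eta_\sigma<\eta_\tau<1$, some $s\in(0,1)$ solves
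$$(1-s)\eta_\sigma+\frac s{1-T}=\eta_\tau.$$
Set
$$w_\tau=\frac{\ell T}{D_\tau(T)},\qquad w_\sigma=\frac{(1-s)\ell T}{D_\sigma(T)},\qquad w_\infty=\frac{s\ell T}{1-T},\qquad M'=\ell T\eta_\tau.$$
Then $w_\tau<1/2$. Since $D_\sigma(T)\le1-T$, also $w_\sigma+w_\infty<1/2$. The choice of $s$ gives $w_\sigma j_\sigma+w_\infty=w_\tau j_\tau=M'$. Consequently
$$\Delta(t)=w_\sigma D_\sigma(t)+w_\infty(1-t)-w_\tau D_\tau(t)$$
satisfies $\Delta(T)=\Delta'(T)=\Delta(1)=0$.

By Rolle's theorem, $\Delta'$ has another zero $T'\in(T,1)$. As $\Delta'$ is a strictly concave function of the strictly monotone variable $H_\sigma'$, it is positive on $(T,T')$ and negative outside $[T,T']$. Hence
$$\Delta\ge0\quad\text{on }[0,1].\tag{16}$$

The two gain curves, apart from the factor $q\pi_1$, are
$$w_\tau D_\tau(xT)-\ell xT=M'J_\tau(x)/j_\tau,\tag{17}$$
$$w_\sigma D_\sigma(xT)+w_\infty(1-xT)-\ell xT=w_\sigma J_\sigma(x)+w_\infty(1-x).\tag{18}$$
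By (15), $w_\sigma j_\sigma\le\varepsilon M'$. So (18) lies between $(1-\varepsilon)M'(1-x)$ and $M'(1-x)$.

**Step 3: removal of the atom.** Choose $t_0\in(0,\varepsilon T]$ with $(w_\tau+w_\infty)H_\tau(t_0)\le w_\infty/2$. Since $H_\omega(t_0)\to1$ as $\omega\to\infty$, there is an $\omega>\tau$ with
$$H_\omega(t_0)\ge1/2,\qquad(1+\varepsilon)D_\omega(t_0)\ge1-t_0.$$
Define
$$\widetilde G_1(t)=t+w_\tau D_\tau(t),\qquad\widetilde G_2(t)=t+w_\sigma D_\sigma(t)+(1+\varepsilon)w_\infty D_\omega(t).$$
Both are mixtures of members of the scale family, with the remaining weight on the uniform distribution $H_1$.

On $[t_0,1]$, concavity gives $(1+\varepsilon)D_\omega(t)\ge1-t$, so $\widetilde G_2\ge\widetilde G_1$ there by (16).

The ratio $H_\omega/H_\tau$ is nonincreasing because the ratio of the densities is. On $(0,t_0]$, it follows that $w_\infty H_\omega\ge(w_\tau+w_\infty)H_\tau$. Hence $w_\infty D_\omega\ge w_\tau D_\tau$, and $\widetilde G_2\ge\widetilde G_1$ there as well.

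For $x\in[\varepsilon,1]$, this replacement changes (18) by at most $\varepsilon w_\infty\le\varepsilon M'$.

**Step 4: removal of the zero effects.** Put $G_j=\widetilde G_j\circ H_{1+\delta}$ for a small $\delta>0$. This multiplies every scale by $1+\delta$, so $G_j\in\mathcal M_\nu$, and it preserves the order. For small $\delta$, it changes each distribution function by at most $\varepsilon M'$.

Finally, take $M=q\pi_1M'=(\pi_0-q)T\eta_\tau\le\varepsilon T$. The stated bounds follow from (13), (15), (17), and (18). ∎

### Proof of Lemma 4

The function $J$ is concave and vanishes at 0 and 1. The claim is trivial if $J=0$, so assume otherwise.

First, $J/h_\nu$ is nonincreasing on $(0,1)$. For $\nu=0$, this follows from concavity. For $\nu>0$, write
$$\frac{J(x)}x=T\int_0^1f(sxT)\,ds-F(T),\qquad L(sxT)=L(sT)+(sT)^\gamma L(x).$$
By (11), $J(x)/x$ is a convex function of $L(x)$ that vanishes when $L(x)=0$. Its ratio to $L(x)$ is therefore nondecreasing in $L(x)$, and thus nonincreasing in $x$.

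Let $x^*$ maximize $J$. If $x^*\in[1-\rho,x_\nu(\rho)]$, take $x=x^*$. If $x^*<1-\rho$, concavity gives $J(1-\rho)\ge\rho J(x^*)$. If $x^*>x_\nu(\rho)$, then
$$J(x_\nu(\rho))\ge\frac\rho{h_\nu(x^*)}J(x^*)\ge\rho J(x^*).\qquad∎$$

### Proof of Theorem 5

Define
$$d=\sup_t|F_N(t)-F(t)|,\qquad d_0=\sup_t\left|\frac{\#\{i:A_i=0,\ P_i\le t\}}N-\pi_0t\right|.$$
The Kolmogorov distance of an IID sample of size $N$ exceeds $x$ with probability at most $2e^{-2Nx^2}$ (Massart, 1990). This bounds $d_0$ as well as $d$, as is seen by moving the non-null p-values to the point 2. Hence $Ed$ and $Ed_0$ are each at most $1.26/\sqrt N$.

Fix the data, and let $V(t)=qF(t)-\widehat\pi_0t$ and $V^*=\max V$. Then $|V-\widehat V|\le d$. A maximizer $t^*$ of $U$ has $U(t^*)\ge0$, which implies $(1-q)\pi_0t^*\le q\pi_1$. Thus
$$V^*\ge U^*-\frac{q\pi_1}{(1-q)\pi_0}(\widehat\pi_0-\pi_0)^+.\tag{19}$$
For any threshold $t\in[0,1]$, the realized gain satisfies
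$$(qN_+-N_0)/N\ge\widehat V(t)-(\pi_0-\widehat\pi_0)^+-d_0.\tag{20}$$
Right-continuity and $\widehat\pi_0\ge q$ give $\widehat V(\widehat T)=0$. Hence $|V(\widehat T)|\le d$, and $V(t)\le d$ for $t\ge\widehat T$.

**The restricted rule.** Put
$$B(x)=V(x\widehat T)-xV(\widehat T)=q\{F(x\widehat T)-xF(\widehat T)\}.$$
The preceding bounds give $V^*\le\max_{[0,1]}B+d$. By Lemma 4, some point $t$ of interval (6) has $V(t)\ge\rho(V^*-d)-d$. The maximum of $\widehat V$ over (6) is therefore at least $\rho V^*-3d$. Combining this with (19) and (20) and taking expectations proves (8).

**The half rule.** Put $u=F(\widehat T)$ and $B(x)=V(Q(xu))-xV(\widehat T)$. Since $Q$ is convex, $B$ is concave, and it vanishes at 0 and 1. Thus $B(1/2)\ge\frac12\max B\ge(V^*-d)/2$. At $t'=Q(u/2)$, it follows that $\widehat V(t')\ge V^*/2-2d$.

The rejection sets of the half rule and of the threshold $t'$ are nested. Their sizes differ by at most $3Nd/2+1/2$, and each rejection changes $qN_+-N_0$ by at most 1. The total sampling error is therefore at most $7d/2+d_0+1/(2N)$. Its expectation is below $7/\sqrt N$, so (19) and (20) again give (8).

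**The reversal factor.** Let $\widehat\pi_0=\pi_0$, and let $G_1\le G_2$ in $\mathcal M_\nu$ have $U^*(G_1)>0$. Then $T_{G_1}\le T_{G_2}$, and $\widehat T\to T_{G_j}$ almost surely under $G_j$. By (6) and the concavity of $F_2$,
$$\limsup_N\frac{E_{G_1}N_+}N\le F_2\big(x_\nu(\rho)T_{G_2}\big)\le\kappa_\nu(\rho)F_2\big((1-\rho)T_{G_2}\big)\le\kappa_\nu(\rho)\liminf_N\frac{E_{G_2}N_+}N.\qquad∎$$

### Proof of Proposition 7

(a) Fix $t_1\in(0,T_G)$. Replace $G$ on $[0,t_1]$ by its chord to obtain $G_1\le G$ in $\mathcal M_0$. Then $U^*(G_1)\ge U(t_1)>0$.

Under $G_1$, every LFDR is at least $\pi_0t_1/F(t_1)$. Hence any procedure satisfies
$$W_N(G_1)\le\frac{U(t_1)}{F(t_1)}\cdot\frac{E_{G_1}N_+}N.$$
Efficiency 1/2 thus requires $\liminf_NE_{G_1}N_+/N\ge F(t_1)/2$. Monotonicity transfers the bound to $G$. Now let $t_1\uparrow T_G$. Equality for the half rule follows from $\widehat n/N\to F(T_G)$.

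(b) Since $\mathcal M_\nu\subset\mathcal M_0$, it suffices to treat $\nu>0$. In every model with $U^*(G)>0$, the rule has
$$q\,EN_+/N\to qF(T_G)/\lambda=\pi_0T_G/\lambda.$$

Suppose its efficiency exceeds some $\rho\in(0,1)$, and take $x_2\in(1-\rho,1)$. For small $\varepsilon$, the second inequality in (5) holds under the model $G_2$ of Lemma 2 for all large $N$. That lemma also gives $U_2((1-4\varepsilon)T)>0$, so $T_{G_2}\ge(1-4\varepsilon)T$. Therefore
$$\pi_0(1-4\varepsilon)/\lambda\le\pi_0x_2+2\varepsilon.$$
Letting $\varepsilon\downarrow0$ and then $x_2\downarrow1-\rho$ gives $\rho\le1-1/\lambda$.

For the other bound, take $G=H_\omega$. As $\omega\to\infty$, $U^*(G)\to q\pi_1$. The identity $U(T_G)=0$ gives $F(T_G)\le\pi_1/(1-q)$. Since $W_N\le q\,EN_+/N$, the efficiency is at most $1/\{\lambda(1-q)\}$.

The first bound increases with $\lambda$ and the second decreases. They meet at the value $1/(2-q)$. ∎
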